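\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\DeclareMathOperator{\lexmin}{lexmin}

\begin{document}

\title{\bf The Weighted Unimodular Intersection Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find $n$ minimally intersecting members of a unimodular set system on $d$
elements in strongly polynomial time, with $n$ given in binary. The members may
also carry weights, which makes the problem NP-hard. We solve it exactly when
there are enough small weights. For arbitrary weights we match the optimum of a
relaxation on every element, up to $3\log^*d$ times the largest weight.
\end{abstract}

\section{Introduction}

Suppose that $n$ shipments, of positive integer weights $w_1,\dots,w_n$, have to
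travel from $s$ to $t$ in a directed graph with $d$ edges, each along a single
path. The {\em load} of an edge is the total weight of the shipments using it,
which is what an adversary gains by attacking that edge. Alternatively, there is
one shipment, whose route is drawn from $n$ prepared paths with probabilities
proportional to the $w_k$, and the load measures the chance that an attack
succeeds. Extending the terminology of \cite{AENYZ}, an edge of load at least $k$
is {\em $k$-vulnerable}. We want few vulnerable edges, giving priority to larger $k$.

For unit weights, Kaibel, Onn and Sarrabezolles \cite{KOS} solved this problem
over any totally unimodular system, in time polynomial in $n$ and the size of the
system. Related results hold for matroids \cite{LO} and, in the setting of
congestion games, for box-TDI polytopes with the integer decomposition property
\cite{KS}. These also have unit weights and time polynomial in $n$. Frank and
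Murota \cite{FM} pointed out that the algorithm of \cite{KOS} is not polynomial
in $\log n$, and found optimal loads in strongly polynomial time for network
flows, and later for submodular flows \cite{FM2}. Unequal weights have been
studied for paths, as unsplittable flows: Dinitz, Garg and Goemans \cite{DGG}
round any single-source flow to paths so that no load grows by more than the
largest weight. Their argument is specific to networks.

Here we allow any totally unimodular system, any weights, and $n$ in binary.
Let $A$ be a totally unimodular matrix with $d$ columns, let $b$ be an integer
vector, and put
$$P:=\{x\in[0,1]^d: Ax=b\}\,,\qquad S:=P\cap\Z^d\,,\qquad W:=\sum_{k=1}^n w_k\ .$$
We assume that $S\neq\emptyset$, which can be tested by linear programming.
The {\em vulnerability vector} of $y\in\{0,\dots,W\}^d$ is
$f(y)=(f_1(y),\dots,f_W(y))$, where $f_k(y):=|\{i:y_i\geq k\}|$.
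Two such vectors are compared at the last entry where they differ. Our problem is
\begin{equation}\label{weighted}
\lexmin\Big\{f\Big(\sum_{k=1}^n w_kx^k\Big)\ :\ x^1,\dots,x^n\in S\Big\}\ .
\end{equation}
For unit weights this is the problem of \cite{KOS}. Every load vector
$\sum_k w_kx^k$ is an integer point of the dilation $WP$, so \eqref{weighted} has
the relaxation
\begin{equation}\label{split}
\lexmin\{f(y)\ :\ y\in WP\cap\Z^d\}\ ,
\end{equation}
which describes the best possible loads when shipments may be split into units.

Call a weight $v\in\{w_1,\dots,w_n\}$ {\em coarse} if
$$\sum_{k\,:\,w_k<v}w_k\ <\ d\,(v-1)\ .$$
Let $\omega$ be the largest coarse weight, with $\omega:=0$ if there is none.
For a positive integer $m$, let $\log^*m:=1$ if $m\leq2$ and
$\log^*m:=1+\log^*\lceil\log_2m\rceil$ otherwise. Thus $\log^*m\leq5$ for all
$m\leq2^{65536}$.

The input lists the distinct weights and their multiplicities in binary. The
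output lists the distinct pairs $(w_k,x^k)$ and their multiplicities. By
{\em strongly polynomial} we mean that the number of arithmetic operations,
including rounding to an integer, is polynomial in the number of input entries,
and that all numbers have polynomial length. Our result is the following.

\begin{theorem}\label{Main}
For every totally unimodular $A$, integer $b$ with $S\neq\emptyset$, and positive
integer weights, one can find in strongly polynomial time an optimal solution $y$
of \eqref{split} and vectors $x^1,\dots,x^n\in S$ such that
$$\Big\|\sum_{k=1}^n w_kx^k-y\Big\|_\infty\ \leq\ 3\,\omega\log^*d\ .$$
In particular, if no weight is coarse, then $x^1,\dots,x^n$ is an optimal
solution of \eqref{weighted}.
\end{theorem}

The weight $1$ is never coarse. So Theorem \ref{Main} contains the theorem of
\cite{KOS}, with a number of operations that no longer depends on $n$. It is also
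exact, for example, for any weights up to $2^{h+1}$ among which each of
$1,2,4,\dots,2^h$ occurs at least $d$ times. For arbitrary weights, with
$\Delta:=3\omega\log^*d$, our solution has at most $f_k(y)$ components that are
$(k+\Delta)$-vulnerable, for all $k$ at once. Its largest load is within $\Delta$
of the optimum. The error bound is best possible up to a factor $O(\log^*d)$, and
solving \eqref{weighted} exactly is NP-hard already for $n=2$.

The main step is a weighted form of the decomposition theorem of Baum and Trotter
\cite{BT}. Recursive halving, a standard tool in discrepancy theory, gives such a
decomposition with an error of $O(\log n)$ times the largest weight. We know of
no better earlier bound in terms of $n$ for general totally unimodular systems,
and we reduce the factor to $3\log^*n$. For perfect matchings in bipartite graphs
this gives a Birkhoff--von Neumann theorem with prescribed coefficients: for
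every doubly stochastic matrix $M$ and all positive $\lambda_1,\dots,\lambda_n$
of sum $1$, there are permutation matrices $\Pi_k$ such that every entry of
$\sum_k\lambda_k\Pi_k-M$ has absolute value at most $3(\max_k\lambda_k)\log^*n$.

\vskip.2cm
Section \ref{proof} contains this core lemma and the proof of the theorem.
Section \ref{remarks} gives a consequence for unsplittable flows, a bound that is
independent of $d$, and two examples that limit further improvement.

\section{Proof}
\label{proof}

We use two classical facts. A polytope defined by a totally unimodular matrix and
an integer right-hand side has integer vertices \cite{Sch}. Linear programs whose
matrix has entries in $\{0,\pm1\}$ can be solved in strongly polynomial time
\cite{Tar}, and this includes finding an optimal vertex and an optimal dual solution.

Fix a cost vector $c\in\Q^d$. It is needed only in Section \ref{remarks}, and
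$c=0$ suffices for the theorem. Call a vector $e$ {\em $\Delta$-small} if
$\|e\|_\infty\leq\Delta$ and $ce\leq0$. If $e$ is $\Delta$-small, $e'$ is
$\Delta'$-small and $\lambda\geq0$, then $e+\lambda e'$ is
$(\Delta+\lambda\Delta')$-small.

Let $a\in\Q^d$ be such that $Aa$ is integer. A {\em rounding} of $a$ is a vertex
minimizing $c$ over
$$\{z\ :\ Az=Aa\,,\ \lfloor a\rfloor\leq z\leq\lceil a\rceil\}\ .$$
This polytope contains $a$. So a rounding $z$ exists, is integer, and can be found
in strongly polynomial time, and $z-a$ is $1$-small. Every integer upper or lower
bound on a component of $a$ also holds for that component of $z$.

We start with the decomposition of \cite{BT} in a compact form. That $d+1$
distinct vectors suffice is due to Gijswijt and Regts \cite{GR}. In our setting
the proof is short.

\begin{lemma}\label{few}
Given a positive integer $N$ and $y\in NP\cap\Z^d$, one can find in strongly
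polynomial time $z^1,\dots,z^r\in S$ and positive integers $m_1,\dots,m_r$ with
$$r\leq d+1\,,\qquad \sum_{j=1}^r m_j=N\,,\qquad \sum_{j=1}^r m_jz^j=y\ .$$
\end{lemma}

\begin{proof}
Let $z\in S$ be a rounding of $y/N$ and put
$$m\ :=\ \min\big(\{y_i:z_i=1\}\cup\{N-y_i:z_i=0\}\big)\ .$$
Since $y_i=0$ forces $z_i=0$ and $y_i=N$ forces $z_i=1$, we have $1\leq m\leq N$.
If $m=N$ then $y=Nz$ and we stop. Otherwise we record $m$ and $z$ and continue with
$y-mz\in(N-m)P$. A component of $y$ in $\{0,N\}$ becomes one in $\{0,N-m\}$. So
does a component attaining the minimum, which was strictly between $0$ and $N$.
Hence the case $m<N$ occurs at most $d$ times.
\end{proof}

Next we solve the relaxation. We follow the scheme that Frank and Murota
\cite{FM} use for flows, with linear programming duality in place of their
chains of cuts.

\begin{lemma}\label{relaxation}
Problem \eqref{split} can be solved in strongly polynomial time.
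\end{lemma}

\begin{proof}
We maintain a set $F\subseteq\{1,\dots,d\}$ and integer vectors $l,u$ with
$0\leq l_i\leq u_i\leq W$ such that $Y:=\{y\in\Z^d:Ay=Wb,\ l\leq y\leq u\}$ has
two properties:
\begin{itemize}
\item[(i)] $Y$ contains every optimal solution of \eqref{split};
\item[(ii)] the multiset $\{y_i:i\notin F\}$ is the same for all $y\in Y$.
\end{itemize}
Initially $F=\{1,\dots,d\}$, $l_i=0$ and $u_i=W$. By (ii), the comparison between
two points of $Y$ depends only on their components in $F$.

Suppose $F\neq\emptyset$. Minimize $\max_{i\in F}y_i$ over the real solutions of
$Ay=Wb$, $l\leq y\leq u$, and let $\beta$ be the optimal value rounded up. By total
unimodularity, $\beta=\min_{y\in Y}\max_{i\in F}y_i$. So replacing $u_i$ by
$\min\{u_i,\beta\}$ for all $i\in F$ preserves (i). After this change, every
optimal solution minimizes over $Y$ the quantity
$$|\{i\in F:y_i=\beta\}|\ =\ \sum_{i=1}^d g_i(y_i)\,,\qquad
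g_i(\xi):=\begin{cases}\max\{0,\xi-\beta+1\}&i\in F\\ 0&i\notin F\ .\end{cases}$$
The minimum $\mu$ is at least $1$ by the choice of $\beta$. It equals the value of
the linear program
$$\min\Big\{\sum_{i\in F}h_i\ :\ Ay=Wb\,,\ \ l\leq y\leq u\,,\ \
h_i\geq0\,,\ \ y_i-h_i\leq\beta-1\ \ (i\in F)\Big\}\ ,$$
because its matrix arises from $A$ by appending signed unit rows and columns, and
so is totally unimodular. Let $\pi$ be the part of an optimal dual solution that
belongs to the equations. Then
$$\mu\ =\ W\pi b+\sum_{i=1}^d\ \min_{l_i\leq\xi\leq u_i}
\big(g_i(\xi)-(\pi A)_i\,\xi\big)\ .$$
Therefore $y\in Y$ attains $\mu$ if and only if each $y_i$ attains the $i$th
minimum on the right. The minimizers there form an interval with integer ends.
For $i\in F$ this interval does not have $\beta-1$ in its interior, as the slope
of $g_i$ changes at that point. Replace each $[l_i,u_i]$ by this interval. Now
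$Y$ consists of the points that attained $\mu$, so (i) and (ii) still hold.

Let $F':=\{i\in F:u_i=\beta\}$. For every $y\in Y$, exactly $\mu$ components in
$F'$ equal $\beta$, and the other components in $F'$ equal $\beta-1$. So $F'$ is
nonempty, and removing it from $F$ preserves (ii). After at most $d$ rounds $F$
is empty. Then all points of $Y$ are optimal, and we find one by linear programming.
\end{proof}

We now turn to weighted decompositions. In the next two lemmas the weights are
positive rationals and are listed one by one. The first is the recursive halving
argument (compare \cite{DS}). Its error is good when the weights are close to
each other.

\begin{lemma}\label{narrow}
Let $p\in P$, and let $w_1,\dots,w_n$ have mean $\bar w$, lie in an interval of
length $\delta$, and take at most $m$ distinct values. Then one can find in
strongly polynomial time $x^1,\dots,x^n\in S$ such that $\sum_k w_k(x^k-p)$ is
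$(\bar w+\delta\lceil\log_2m\rceil)$-small.
\end{lemma}

\begin{proof}
We claim that for every $y\in nP\cap\Z^d$ we can find $x^1,\dots,x^n\in S$ with
sum $y$ such that $e:=\sum_k(w_k-\bar w)x^k$ is $\delta\lceil\log_2m\rceil$-small.
This suffices, since for a rounding $y$ of $np$ we have $y\in nP$ and
$\sum_kw_k(x^k-p)=e+\bar w(y-np)$.

We prove the claim by induction on $m$, and may assume that there are exactly $m$
values. If $m=1$ then $e=0$ and Lemma \ref{few} applies. Otherwise let $K_1$
consist of the indices having the $\lceil m/2\rceil$ largest values, and $K_2$ of
the other indices. For $j=1,2$ let $n_j:=|K_j|$, let $\bar w_j$ be the mean weight
in $K_j$, and let $\delta_j$ be the difference between the largest and smallest
weight in $K_j$. Then
$$\delta_1+\delta_2\leq\delta\,,\qquad 0\leq\bar w_1-\bar w_2\leq\delta\ .$$
The vector $a:=\frac{n_1}{n}y$ satisfies $Aa=n_1b$ and the integer bounds
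$0\leq a_i\leq n_1$ and $y_i-n_2\leq a_i\leq y_i$. So if $y^1$ is a rounding of
$a$ and $y^2:=y-y^1$, then $y^j\in n_jP$ for $j=1,2$. By induction we find
$x^k\in S$, $k\in K_j$, with sum $y^j$, such that
$e^j:=\sum_{k\in K_j}(w_k-\bar w_j)x^k$ is $\delta_j(\lceil\log_2m\rceil-1)$-small.
Since $n\bar w=n_1\bar w_1+n_2\bar w_2$, we get
$$e\ =\ e^1+e^2+(\bar w_1-\bar w)y^1+(\bar w_2-\bar w)y^2
\ =\ e^1+e^2+(\bar w_1-\bar w_2)(y^1-a)\ .$$
The last term is $\delta$-small, and the claim follows. The recursion makes at
most $n-1$ splits and at most $n$ calls to Lemma \ref{few}.
\end{proof}

We come to the core lemma. Rounding weights to a few values is a familiar device
in bin packing \cite{FL} and unsplittable flow \cite{Sku}, where it costs an error
proportional to the load. Here we cancel that error completely. We hold back a
group of nearly equal weights, round the others up, and choose vectors for them.
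The load that is missing because of the rounding is a nonnegative combination of
points of $S$. It can therefore be made part of the target of the group held back.

\begin{lemma}\label{core}
Let $p\in P$, and let $w_1,\dots,w_n$ have maximum $w_{\max}$ and take at most $m$
distinct values in every interval of the form $(v/2,v]$. Then one can find in
strongly polynomial time $x^1,\dots,x^n\in S$ such that
$$\Big\|\sum_{k=1}^n w_k(x^k-p)\Big\|_\infty\leq\ 3\,w_{\max}\log^*m
\qquad\mbox{and}\qquad \sum_{k=1}^n w_k\,c(x^k-p)\ \leq\ 0\ .$$
\end{lemma}

The hypothesis always holds with $m=n$, so we may assume $m\leq n$.

\begin{proof}
First suppose that all weights lie in $(1,2]$. We show by induction on $m$ that
$\sum_kw_k(x^k-p)$ can be made $(3\log^*m)$-small. For $m\leq2$ this follows from
Lemma \ref{narrow}.

Let $m\geq3$ and $q:=\lceil\log_2m\rceil<m$. Divide $(1,2]$ into $q$ intervals of
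length $1/q$. One of them contains at least $n/q$ of the weights. Let $J$ be the
set of indices of the weights in it, let $K$ be the set of the other indices, and
put $W_J:=\sum_{k\in J}w_k$. For $k\in K$ let $u_k:=\lceil qw_k\rceil/q$. Then
$u_k\geq w_k$ and
\begin{equation}\label{room}
\sum_{k\in K}(u_k-w_k)\ \leq\ \frac nq\ \leq\ |J|\ \leq\ W_J\ .
\end{equation}
The $u_k$ lie in $(1,2]$ and take at most $q$ values. By induction, or trivially
if $K$ is empty, we find $x^k\in S$, $k\in K$, such that
$\sum_{k\in K}u_k(x^k-p)$ is $(3\log^*q)$-small. Define
\begin{equation}\label{target}
p'\ :=\ p+\sum_{k\in K}\frac{u_k-w_k}{W_J}\,(x^k-p)\ .
\end{equation}
By \eqref{room}, $p'$ is a convex combination of $p$ and the $x^k$, so $p'\in P$.
Apply Lemma \ref{narrow} to $p'$ and the weights indexed by $J$. Their mean is at
most $2$, and with $\delta=1/q$ we have $\delta\lceil\log_2m\rceil=1$. So we obtain
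$x^k\in S$, $k\in J$, such that $\sum_{k\in J}w_k(x^k-p')$ is $3$-small.
By \eqref{target},
\begin{align*}
\sum_{k=1}^n w_k(x^k-p)
&\ =\ \sum_{k\in K}w_k(x^k-p)+W_J\,(p'-p)+\sum_{k\in J}w_k(x^k-p')\\
&\ =\ \sum_{k\in K}u_k(x^k-p)+\sum_{k\in J}w_k(x^k-p')\ .
\end{align*}
As $3\log^*q+3=3\log^*m$, the induction is complete. There are at most $\log^*m$
calls to Lemma \ref{narrow}. Every recursive call has the original point $p$ and
weights with denominators at most $n$, so all numbers have polynomial length.

For general weights, let $v$ be the largest weight not yet treated. Multiply the
weights in $(v/2,v]$ by $2/v$ and apply the case just proved to them, with the
point $p$. These weights contribute a $(\frac32v\log^*m)$-small vector to the sum.
Repeat until no weights remain. Each $v$ is at most half of the previous one, so
the values of $v$ add up to at most $2w_{\max}$, which gives the stated bound.
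\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
Find an optimal solution $y$ of \eqref{split} by Lemma \ref{relaxation}. By Lemma
\ref{few}, write $y=\sum_{j=1}^rm_jz^j$ with $r\leq d+1$ and $\sum_jm_j=W$.

Regard each $m_j$ as the free capacity of a bin. Go through the distinct weights
$v$ in decreasing order, and for each of them through $j=1,\dots,r$. Take
$\lfloor m_j/v\rfloor$ unassigned indices $k$ of weight $v$, or all of them if
there are fewer. Set $x^k:=z^j$ for these indices and subtract their total weight
from $m_j$. Working with multiplicities, this takes $O(1)$ operations for each
pair $v,j$. If $R$ denotes the current set of unassigned indices, then at all times
\begin{equation}\label{invariant}
\sum_{j=1}^rm_j=\sum_{k\in R}w_k\,,\qquad
y=\sum_{k\notin R}w_kx^k+\sum_{j=1}^rm_jz^j\ .
\end{equation}
If $R$ is empty at the end, then $\sum_kw_kx^k=y$ and we are done. Suppose it is
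not. If an index of weight $v$ is left unassigned, then $m_j\leq v-1$ for all $j$
once $v$ has been processed. We draw two conclusions.

First, just after such a $v$ has been processed, $R$ contains that index and all
indices of smaller weight. By \eqref{invariant},
$$v+\sum_{k\,:\,w_k<v}w_k\ \leq\ (d+1)(v-1)\ ,$$
so $v$ is coarse. Hence $w_k\leq\omega$ for every $k$ in the final set $R$.
Second, let $v$ be the smallest weight in the final set $R$. Then
$|R|\,v\leq\sum_jm_j<(d+1)v$, so $|R|\leq d$.

With the final values of the $m_j$, put $p:=\sum_jm_jz^j/\sum_jm_j\in P$. Apply
Lemma \ref{core} to $p$ and the at most $d$ weights indexed by $R$. By
\eqref{invariant}, the resulting vectors satisfy
$$\Big\|\sum_{k=1}^nw_kx^k-y\Big\|_\infty
=\ \Big\|\sum_{k\in R}w_k(x^k-p)\Big\|_\infty\leq\ 3\,\omega\log^*d\ .$$
If no weight is coarse, then $R$ ends up empty and the load vector is $y$. It is
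optimal for \eqref{weighted} because \eqref{split} is a relaxation of
\eqref{weighted}.
\end{proof}

\section{Remarks}
\label{remarks}

Lemma \ref{core} applies to any point of $P$, and it does not increase the cost.
Consider an acyclic directed graph, demands $w_1,\dots,w_n$, and a fractional
$s$-$t$ flow $y$ of value $W$. With $A$ the incidence matrix and $b$ the vector
of a unit $s$-$t$ flow, $S$ is the set of $s$-$t$ paths and $y/W\in P$. So $y$
can be turned into an unsplittable flow of no greater cost which differs from $y$
on every edge, in either direction, by at most $3w_{\max}\log^*n$. For demands
with possibly different sinks, Morell and Skutella \cite{MS} conjectured this with
error $w_{\max}$. That was disproved in \cite{BLRT}, while error $2w_{\max}$ is
achievable in planar graphs \cite{TVZ}. In general graphs, loads can be kept at
most $O(w_{\max})$ above $y$ if the cost may grow by a constant factor \cite{SSUF}.
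Our bound needs a common sink. For paths, when costs and lower bounds are of no
concern, the bound $w_{\max}$ of \cite{DGG} is smaller.

\vskip.2cm
If a small relative increase of the loads is acceptable, then the dependence on
$d$ can be removed from Theorem \ref{Main}.

\begin{corollary}\label{free}
In the setting of Theorem \ref{Main}, given also a positive integer $q$, one can
find in polynomial time an optimal solution $y$ of \eqref{split} and
$x^1,\dots,x^n\in S$ with
$$\sum_{k=1}^nw_kx^k_i\ \leq\ \Big(1+\frac1q\Big)y_i+3\,\omega\log^*q\,,
\qquad i=1,\dots,d\ .$$
\end{corollary}

\begin{proof}
Follow the proof of Theorem \ref{Main} up to the definition of $p$, where we may
assume $R\neq\emptyset$. For $k\in R$, round $w_k$ up to the nearest number $u_k$
in the set
$$\Big\{\frac{\omega}{2^j}\cdot\frac{q+h}{2q}\ :\ j=0,1,2,\dots,\ \ h=1,\dots,q\Big\}\ .$$
Then $u_k\leq\omega$ and $u_k\leq(1+1/q)w_k$. Every interval $(v/2,v]$ contains at
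most one member of this set for each $h$. So Lemma \ref{core} applies to the
$u_k$ with $m=q$, and gives
$$\sum_{k\in R}w_kx^k_i\ \leq\ \sum_{k\in R}u_kx^k_i
\ \leq\ \Big(1+\frac1q\Big)\sum_{k\in R}w_kp_i+3\,\omega\log^*q\ .$$
Now add the load of the indices outside $R$ and use \eqref{invariant}.
\end{proof}

We close with two limitations. First, the error in Theorem \ref{Main} must grow
linearly with $\omega$. Take $d\geq2$ parallel edges from $s$ to $t$ and a single
weight $w$ divisible by $d$. Then $\omega=w$, the optimal solution of
\eqref{split} has all components equal to $w/d$, and every choice of $x^1$ has
error $(1-1/d)\,\omega$. We do not know whether the factor $\log^*d$ can be
replaced by a constant.

Second, the exact problem \eqref{weighted} is NP-hard even for paths with $n=2$,
$w_1=2$ and $w_2=1$. Let $H$ be a directed graph with $m$ edges and vertices
$s_1,t_1,s_2,t_2$. It is NP-complete to decide whether $H$ has an $s_1$-$t_1$ path
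and an $s_2$-$t_2$ path that are edge-disjoint \cite{FHW}. Add vertices $s$ and
$t$, the edges $(s,s_1)$ and $(t_1,t)$, and two new directed paths of $m+3$ edges
each, from $s$ to $s_2$ and from $t_2$ to $t$. For the load vector $2x^1+x^2$, the
entry $f_3$ counts the common edges and $f_2$ counts the edges of $x^1$. If the
two paths exist in $H$, then the optimum has $f_3=0$ and $f_2\leq m+2$.
Conversely, if $f_2\leq m+2$ then $x^1$ avoids both long paths, and so uses
$(s,s_1)$ and $(t_1,t)$. If also $f_3=0$ then $x^2$ uses both long paths, and
$x^1$ and $x^2$ contain the required edge-disjoint paths of $H$.

\end{document}
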